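# A short proof of the hardness of learning intersections of two halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khot and Saket proved that, unless NP = RP, an intersection of two halfspaces cannot be weakly learned in polynomial time by functions of a constant number of halfspaces. We prove this by an elementary deterministic reduction from Not-All-Equal 3SAT, without the PCP Theorem, parallel repetition or Label Cover. Apart from the NP-completeness of the starting problem, the only result quoted is Erdős's bound for the Littlewood–Offord problem.

*Keywords:* Learning, Hardness, Halfspaces, Gap amplification

## 1. Introduction

A halfspace is a set $\{\mathbf x\in\mathbb R^d : \langle \mathbf r,\mathbf x\rangle\le c\}$. When labeled data are consistent with one halfspace, linear programming finds such a halfspace. When they are consistent with an intersection of two, it is hard to beat random guessing by any constant, even using an arbitrary Boolean function of a constant number of halfspaces. This is a theorem of Khot and Saket [13]. The earlier proofs that we know of all rest on the PCP Theorem and parallel repetition. Here we derive the theorem directly from NP-completeness.

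### 1.1. Previous work

Blum and Rivest [6] showed that finding a consistent intersection of two halfspaces is NP-hard. Alekhnovich et al. [1] extended this to hypotheses that intersect any constant number of halfspaces. For a single halfspace with noise, Feldman et al. [8] and Guruswami and Raghavendra [11] obtained the optimal gap.

**Theorem 1** ([8,11]). *Fix $\rho,\varepsilon>0$. Unless* P = NP, *no polynomial time algorithm finds a halfspace of accuracy $\frac12+\varepsilon$ on every labeled set that admits a halfspace of accuracy $1-\rho$.*

Here *accuracy* is the fraction of points classified correctly. We do not use Theorem 1, but our reduction also reproves it (see the end of Section 4).

The proof in [13] starts from a smooth Label Cover problem with an added density condition. It surrounds each point with randomly sampled spheres, analyzed through VC dimension. It then folds the space and decodes labels by repeated use of an anti-concentration bound. Gopalan et al. [10] derandomized this reduction with a pseudorandom generator for functions of halfspaces. Ghoshal and Saket [9] proved a stronger statement, for 2-term DNFs on the Boolean cube, using smooth Label Cover, critical indices and the Berry–Esseen theorem.

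### 1.2. Our results

We give a new proof of the theorem of [13], including its deterministic form from [10].

**Theorem 2.** *Fix an integer $\ell\ge1$ and a constant $\varepsilon>0$. Suppose that a polynomial time algorithm, given any set of labeled points consistent with an intersection of two halfspaces, finds a function of at most $\ell$ halfspaces with accuracy at least $\frac12+\varepsilon$. Then* NP = RP. *If the algorithm is deterministic, then* P = NP.

The proof has no Label Cover instance, and so no smoothness, folding or decoding. It also needs no spheres and no sampling. All the gap creation is carried out in the paper, and the analysis mostly asks only whether certain numbers are zero.

### 1.3. Informal description of the reduction

It is NP-hard to decide whether given affine functions can all take values in $\{0,1\}$ at once. Step 1 creates a small gap: in the NO case, a constant fraction of the functions lie outside $\{0,1\}$ at every real point. No PCP is needed, because each function may depend on all the variables.

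Step 2 picks a random number of these functions and applies a random $\pm1$-valued function to them, written as a polynomial $p$. In the YES case, evaluation at a solution sends every $p$ to $\pm1$. In the NO case, let $L$ be any linear functional. Then $L(p)$ is a randomly signed sum. Once this sum has a nonzero term, each further affine function has a constant chance of splitting that term in two. So at a random depth there are usually either no nonzero terms or many, and in both cases $L(p)=1$ is unlikely.

Step 3 puts a '+' point just short of the coefficient vector of $p$ and a '−' point just beyond it. A halfspace that separates many such pairs yields an exact solution to many of the equations $L(p)=1$.

**Remark (sources).** The radial pairs, the two parallel hyperplanes, and the passage from $\ell$ halfspaces to one are from [13]. Littlewood–Offord bounds serve a similar purpose in [11,13]. Turning linear equations into halfspace instances, and amplifying their gap by products, appear in [8]. The matrix test in Step 1 is the quadratic consistency test of [3]. Bhattiprolu et al. [5], building on Austrin and Khot [4], combined linearization with the code of [2] to obtain PCP-free gaps for sparse vector problems; theirs is the closest precedent for Step 1. Tables with constrained moments occur over finite fields in recent lattice reductions, such as [12]. Lemma 7 uses the conditioning operation of the Sherali–Adams hierarchy [15], without positivity. Our contribution is the two-stage gadget of Step 1 and the random depth of Step 2, which together replace smooth Label Cover.

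## 2. Preliminaries

Lists may have repeated entries, and choices from a list are uniform. An *affine form* is a polynomial of degree at most one with integer coefficients.

**Definition 1.** A *function of $\ell$ halfspaces* is a map $f:\mathbb R^d\to\{+,-\}$ whose value at $\mathbf x$ depends only on which of $\ell$ fixed halfspaces contain $\mathbf x$.

**Definition 2.** An instance of NAE-3SAT is a collection of clauses of three literals each. It is a YES instance if some assignment gives every clause both a true and a false literal, and a NO instance otherwise.

NAE-3SAT is NP-complete [14]. We also use the following consequence of Sperner's theorem.

**Theorem 3** (Erdős [7]). *Let $\omega_1,\dots,\omega_N$ be nonzero reals and $\sigma_1,\dots,\sigma_N$ independent uniform signs. For every real $\theta$,*
$$\Pr\Big[\sum_i\sigma_i\omega_i=\theta\Big]\le 2^{-N}\binom{N}{\lfloor N/2\rfloor}\le\frac1{\sqrt{N+1}}.$$

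Our reduction has the following guarantee.

**Theorem 4.** *For each fixed integer $T\ge1$, a deterministic polynomial time algorithm maps an instance $\varphi$ of* NAE-3SAT *to a set of distinct labeled rational points with these properties.*

- YES Case/Completeness: *If $\varphi$ is a* YES *instance, some intersection of two halfspaces has accuracy $1$.*
- NO Case/Soundness: *If $\varphi$ is a* NO *instance, then for every $\ell$, every function of $\ell$ halfspaces has accuracy at most $\frac12+\frac\ell T$.*

To deduce Theorem 2, take $T>\ell/\varepsilon$ and run the supposed algorithm on these points, stopping it at its time bound. Accept if it returns a function of at most $\ell$ halfspaces with accuracy at least $\frac12+\varepsilon$. NO instances are never accepted, and YES instances are accepted whenever the algorithm succeeds. This puts NAE-3SAT in RP, or in P if the algorithm is deterministic.

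## 3. Reduction

Regard the variables $z_i$ of $\varphi$ as real, and write a negated variable as $1-z_i$. Let $\mathbf q=(q_1,\dots,q_n)$ consist of all the variables and, for each clause, the sum of its three literals minus $1$. Then $\varphi$ is a YES instance if and only if $\mathbf q\in\{0,1\}^n$ at some real point.

### 3.1. Step 1: Affine forms with a constant gap

We need a standard code, whose short construction is given in Section 5.

**Lemma 5.** *In time polynomial in $N$ one can construct a list $H_N$ of vectors in $\{0,1\}^N$ such that, for every nonzero real $N\times N$ matrix $Z$ and independent $\mathbf a,\mathbf b\in H_N$,*
$$\Pr[\mathbf a^{\mathsf T}Z\mathbf b\ne0]\ge\tfrac1{16}.$$

We build a list $V$ of affine forms as follows.

1. Let $X$ be the $n\times n$ matrix with $X_{ii}=q_i$ and a new variable in each off-diagonal position. Let $Y=\{0,1,\dots,n\}^2$.

2. For each pair $\mathbf a,\mathbf b\in H_n$, create a table $w=w_{\mathbf a,\mathbf b}$ of affine forms $w(s,t)$, $(s,t)\in Y$, satisfying the identities
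$$\begin{aligned}
\sum w(s,t)&=1, & \sum s\,w(s,t)&=\langle\mathbf a,\mathbf q\rangle,\\
\sum t\,w(s,t)&=\langle\mathbf b,\mathbf q\rangle, & \sum st\,w(s,t)&=\mathbf a^{\mathsf T}X\mathbf b.
\end{aligned}\tag{1}$$
To do so, make each entry with $(s,t)\notin\{0,1\}^2$ a new variable. Then (1) determines $w(1,1)$, $w(1,0)$, $w(0,1)$ and $w(0,0)$, in this order and without division. For $C\subseteq Y$, write $w(C)$ for the sum of the entries indexed by $C$.

3. View the members of $H_{|Y|}$ as subsets of $Y$. For each table $w$ and each pair $A,B\in H_{|Y|}$, add to $V$ the four forms
$$w(A\cap B),\quad w(A\setminus B),\quad w(B\setminus A),\quad w\big(Y\setminus(A\cup B)\big).\tag{2}$$

From now on $\mathbf z$ denotes the vector of all variables, old and new.

### 3.2. Step 2: Unlabeled point set

Put $J=2^{10}T^3$. Identify each polynomial in $\mathbf z$ of degree at most $J$ with its coefficient vector in $\mathbb R^d$. Make the following choices independently.

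1. Choose $v_1,\dots,v_J\in V$. For each binary string $y$ of length at most $J$, set
$$u_y=\prod_{i:\,y_i=1}v_i\prod_{i:\,y_i=0}(1-v_i).$$
2. Choose a uniform sign $g(y)\in\{-1,1\}$ for each of these strings.
3. Choose a uniform depth $h\in\{0,\dots,J-1\}$, and set
$$p=\sum_{y\in\{0,1\}^h}g(y)\,u_y.\tag{3}$$

Let $p_1,\dots,p_m\in\mathbb Z^d$ list the results of all these equally likely choices. None of them is zero: since $\sum_{y\in\{0,1\}^h}u_y=1$ and each $g(y)$ is odd, the constant coefficient of $p$ is odd.

### 3.3. Step 3: Labeled point set

Let $M$ be the largest absolute value of a coordinate of any $p_i$, and put
$$\Delta=(d+1)!\,M^d,\qquad \delta_i=\frac{i}{4m\Delta}.$$
For $i=1,\dots,m$, output the pair
$$\mathbf x_i^+=\frac{p_i}{1+\delta_i}\ \text{ labeled '+'},\qquad \mathbf x_i^-=\frac{p_i}{1-\delta_i}\ \text{ labeled '−'}.$$
These $2m$ points are distinct. Indeed, rounding the coordinates of $\mathbf x_i^\pm$ recovers the nonzero vector $p_i$, and the scale factor then determines $i$ and the label.

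Step 1 creates polynomially many variables and forms, and $J$ is a constant. Hence $d$, $m$, all bit lengths and the running time are polynomial in the size of $\varphi$.

## 4. Analysis

### 4.1. YES case

Set the original variables so that $\mathbf q\in\{0,1\}^n$. Set $X=\mathbf q\mathbf q^{\mathsf T}$, which has the required diagonal because $q_i^2=q_i$. The indicator function of the point $(\langle\mathbf a,\mathbf q\rangle,\langle\mathbf b,\mathbf q\rangle)\in Y$ satisfies (1), so we can set the variables of $w_{\mathbf a,\mathbf b}$ to make the table equal to this indicator. At the resulting point $\mathbf z^*$, every form in $V$ equals $0$ or $1$.

It follows that in (3) exactly one $u_y(\mathbf z^*)$ is $1$ and the others are $0$. Thus $p_i(\mathbf z^*)=\pm1$ for all $i$. Let $\mathbf r^*$ be the vector of values of the monomials at $\mathbf z^*$, so that $\langle\mathbf r^*,p_i\rangle=p_i(\mathbf z^*)$. The intersection of two halfspaces
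$$\{\mathbf x: -1\le\langle\mathbf r^*,\mathbf x\rangle\le1\}$$
contains every $\mathbf x_i^+$ and no $\mathbf x_i^-$.

### 4.2. NO case

Assume that $\varphi$ is a NO instance. We follow the three steps in order.

**Lemma 6.** *At every real point $\mathbf z$, we have $\Pr_{v\in V}[v(\mathbf z)\notin\{0,1\}]\ge2^{-10}$.*

**Proof.** Evaluate all forms at $\mathbf z$. Some $q_i$ lies outside $\{0,1\}$, so $X-\mathbf q\mathbf q^{\mathsf T}$ has a nonzero diagonal entry. By Lemma 5, at least $\frac1{16}$ of the pairs $\mathbf a,\mathbf b$ satisfy
$$\mathbf a^{\mathsf T}X\mathbf b\ne\langle\mathbf a,\mathbf q\rangle\langle\mathbf b,\mathbf q\rangle.$$
Fix such a pair and its table $w$. The entries of $w$ sum to $1$. If only one entry $w(s,t)$ were nonzero, (1) would make both sides above equal to $st$. So $w$ has at least two nonzero entries.

Viewing $w$ as a vector indexed by $Y$, we see that $\operatorname{diag}(w)-ww^{\mathsf T}$ has a nonzero off-diagonal entry. By Lemma 5 again, at least $\frac1{16}$ of the pairs $A,B$ satisfy
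$$w(A\cap B)\ne w(A)\,w(B).$$
The four numbers (2) sum to $1$. If all were in $\{0,1\}$, exactly one would be $1$, and then $w(A\cap B)=w(A)w(B)$. So for each such pair, at least one of the four lies outside $\{0,1\}$. The overall fraction is at least $\frac1{16}\cdot\frac1{16}\cdot\frac14=2^{-10}$. □

**Lemma 7.** *Every linear functional $L$ on $\mathbb R^d$ satisfies $L(p_i)=1$ for at most a $2/T$ fraction of the indices $i$.*

**Proof.** Let $u$ be a polynomial of degree less than $J$ with $L(u)\ne0$. Define a real point $\mathbf z'$ by $z'_i=L(uz_i)/L(u)$. By linearity, every affine form $v$ satisfies
$$L(uv)=v(\mathbf z')L(u),\qquad L\big(u(1-v)\big)=\big(1-v(\mathbf z')\big)L(u).$$
Lemma 6, applied at $\mathbf z'$, therefore gives
$$\Pr_{v\in V}\big[L(uv)\ne0\text{ and }L(u(1-v))\ne0\big]\ge2^{-10}.\tag{4}$$

Now make the random choices of Step 2. Let $N_j$ be the number of strings $y\in\{0,1\}^j$ with $L(u_y)\ne0$; it depends only on $v_1,\dots,v_j$. Since $u_y=u_{y0}+u_{y1}$, every string counted by $N_j$ has an extension counted by $N_{j+1}$. Hence $N_0\le N_1\le\dots\le N_J$.

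Let $j<J$, condition on any $v_1,\dots,v_j$ with $N_j\ge1$, and fix a string counted by $N_j$. By (4), with probability at least $2^{-10}$ both of its extensions are counted, and then $N_{j+1}>N_j$. So for every $k\ge1$,
$$2^{-10}\sum_{j=0}^{J-1}\Pr[N_j=k]\ \le\ \sum_{j=0}^{J-1}\Pr[N_j=k<N_{j+1}]\ \le\ 1.$$
The last inequality holds because a nondecreasing sequence leaves the value $k$ at most once. As $h$ is uniform and independent of the $v_i$, we get $\Pr[N_h=k]\le2^{10}/J=T^{-3}$. Therefore
$$\Pr[1\le N_h\le T^2]\le1/T.$$

Finally, fix $h$ and the $v_i$. By (3), $L(p)$ is a sum of $N_h$ nonzero reals with independent uniform signs. If $N_h=0$, then $L(p)=0$. If $N_h>T^2$, then $L(p)=1$ with probability at most $1/T$, by Theorem 3. In total, $\Pr[L(p)=1]\le2/T$. □

A halfspace *separates* a pair if it contains exactly one of the two points.

**Lemma 8.** *Every halfspace separates at most a $2/T$ fraction of the pairs $\{\mathbf x_i^+,\mathbf x_i^-\}$.*

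**Proof.** Let $S$ be the set of indices of the pairs separated by $\{\langle\mathbf r,\mathbf x\rangle\le c\}$, and assume $S\ne\emptyset$. The two points of a pair are positive multiples of each other, so $c\ne0$. For $i\in S$, the bounding hyperplane contains a point $p_i/\theta$ with $|\theta-1|\le\delta_i$. Thus
$$|\langle\mathbf r/c,\,p_i\rangle-1|\le\delta_i\le\frac1{4\Delta}.\tag{5}$$

Let $P$ be the matrix with rows $p_i$, $i\in S$. We claim that the all-ones vector $\mathbf 1$ lies in its column space. If not, take columns of $P$ that form a basis of this space, and append $\mathbf 1$. These columns are independent, so some choice of rows gives a nonsingular square matrix of order at most $d+1$. Its determinant is a nonzero integer.

Subtracting the corresponding entries of $P\mathbf r/c$ from the last column preserves the determinant, since $P\mathbf r/c$ is a combination of the other columns. By (5), the last column then has entries of absolute value at most $1/(4\Delta)$. So the determinant has absolute value at most $(d+1)!\,M^d/(4\Delta)=\frac14$, a contradiction.

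Hence some $\mathbf r'$ satisfies $\langle\mathbf r',p_i\rangle=1$ for all $i\in S$, and Lemma 7 gives $|S|\le2m/T$. □

Let $f$ be a function of $\ell$ halfspaces. By Lemma 8, at most a $2\ell/T$ fraction of the pairs are separated by at least one of these halfspaces. On each remaining pair $f$ is constant, so it classifies exactly one of the two points correctly. Its accuracy is therefore at most $\frac12+\frac\ell T$. This proves Theorem 4, and with it Theorem 2.

**Remark.** One change gives Theorem 1. Fix an integer $R\ge1/\rho$. In Step 2, let each $g(y)$ independently be a uniform sign with probability $1/R$, and $+1$ otherwise. In the YES case, the single halfspace $\langle\mathbf r^*,\mathbf x\rangle\le1$ then has accuracy at least $1-\rho$. In the NO case, the number $N'$ of nonzero terms that receive a uniform sign is binomial with parameters $N_h$ and $1/R$, so $\mathbb E[1/(N'+1)]\le R/(N_h+1)$. Theorem 3 and Jensen's inequality now give Lemmas 7 and 8 with $(1+\sqrt R)/T$ in place of $2/T$. Taking $T$ large finishes the argument.

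## 5. Constructing the code

We prove Lemma 5 using the powering construction of Alon et al. [2]. Let $\mathbb F$ be the field of characteristic $2$ with $2N\le|\mathbb F|<4N$. Exhaustive search constructs it in time polynomial in $N$. For each $\tau\in\mathbb F$ and each $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$, put in $H_N$ the $0/1$ vector
$$\mathbf a=\big(\lambda(1),\lambda(\tau),\dots,\lambda(\tau^{N-1})\big).$$
The list has $|\mathbb F|^2$ members.

We first show that $\Pr[\langle\mathbf a,\boldsymbol\omega\rangle\ne0]\ge\frac14$ for every nonzero $\boldsymbol\omega\in\mathbb R^N$. The members of $H_N$ orthogonal to $\boldsymbol\omega$ are integer vectors spanning a proper subspace. So they are all orthogonal to some nonzero integer vector $\mathbf k$, which we may scale to have an odd entry. Modulo $2$,
$$\langle\mathbf a,\mathbf k\rangle\equiv\lambda\Big(\sum_{i=1}^N k_i\tau^{i-1}\Big).$$
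The polynomial on the right is nonzero over $\mathbb F$ and has degree less than $N$, so it is nonzero at more than half of the $\tau$. For each such $\tau$, half of the maps $\lambda$ give the value $1$. Thus $\langle\mathbf a,\mathbf k\rangle$ is odd with probability at least $\frac14$, and in that event $\langle\mathbf a,\boldsymbol\omega\rangle\ne0$.

Applied to a nonzero row of $Z$, this gives $\Pr[Z\mathbf b\ne0]\ge\frac14$. Applied next to $\boldsymbol\omega=Z\mathbf b$, it gives $\Pr[\mathbf a^{\mathsf T}Z\mathbf b\ne0]\ge\frac1{16}$. □

## 6. Conclusion

The optimal hardness of learning an intersection of two halfspaces by functions of constantly many halfspaces follows from NP-completeness by linear algebra and counting. Our points have polynomial bit length, but their margin is exponentially small. The instances of [13] have inverse polynomial margin, and those of [9] lie on the Boolean cube. Neither feature is part of Theorem 2, and we do not recover them. Our reduction also needs $\ell$ and $\varepsilon$ to be constant, so it does not settle the question in [13] about inverse polynomial $\varepsilon$.
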